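# A Minimax Approach to Choosing the Regularizer in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized Markov decision process (MDP) gives up some return to obtain a multi-modal policy, and each regularizer in the class of Li, Yang and Zhang measures multi-modality differently. We ask whether one regularizer can stand in for all the others. Call a policy $R$-universal if, for every regularizer, it collects at least $1/R$ of the largest bonus available at the same return. For $m$ actions, a fixed discount factor and performance error $\varepsilon\to0$, the best worst-case ratio of a fixed regularizer has order $(m/\varepsilon)^{1/3}$. The Tsallis entropy of index $1/2$ attains it, and every regularizer that does so behaves like this one near zero, up to logarithms. Tuning the regularizer to $\varepsilon$ improves the optimal order to $(m/\varepsilon)^{1/4}$. If it may also be tuned to the MDP, the optimal ratio over all MDPs is exactly $2\ln\frac{e}{2\varepsilon}$.

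## 1 Introduction

An optimal policy of an MDP usually recommends one action per state and offers nothing when that action is blocked. Regularization addresses this by paying the agent a bonus for randomizing. The Shannon entropy produces softmax policies, and the Tsallis entropy of index 2 produces sparse ones [1]. Li, Yang and Zhang [2] placed both in a large cone $\mathcal F$ of regularizers, which also contains trigonometric and exponential functions. They determined which members induce sparsity and compared several of them experimentally. No regularizer won on every task.

A user of this framework must therefore commit to one measure of multi-modality. Some members of $\mathcal F$ reward a single likely alternative, while others reward many unlikely ones. Existing theory compares regularizers through their bias [2, 3, 4] or their effect on convergence [5]. It does not say how a policy trained with one of them fares under the others.

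In this paper, we determine which regularizer best protects against a wrong choice. We fix the return that is given up, and compare the resulting policy with the best policy for each member of $\mathcal F$. The answer depends on what the regularizer is allowed to know.

| The regularizer is | Optimal ratio | Achieved by |
|---|---|---|
| fixed in advance | order $(m/\varepsilon)^{1/3}$ | $\phi(x)=x^{-1/2}-1$ |
| tuned to $m,\gamma,\varepsilon$ | order $(m/\varepsilon)^{1/4}$ | an explicit sum of three terms |
| tuned to the MDP | $2\ln\frac{e}{2\varepsilon}$ | a convex program, to any accuracy |

The first two rows are for a fixed discount factor $\gamma$ and small $\varepsilon$. The last is the supremum over all $m$ and $\gamma$. No bound depends on the number of states. By comparison, the Shannon entropy and every fixed sparse regularizer lose a factor of $m/\varepsilon$, up to a logarithm.

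## 2 Notation and preliminaries

**Markov Decision Processes.** We consider finite MDPs with $m\ge2$ actions, rewards in $[0,1]$, initial distribution $\mathbb P_0$ and discount factor $\gamma\in[0,1)$. Put $T=1/(1-\gamma)$. Policies are stationary, and $\pi_s=\pi(\cdot|s)$. The occupancy, normalized return and performance error of $\pi$ are
$$d^\pi(s)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P(s_i=s),\qquad J(\pi)=\sum_{s,a}d^\pi(s)\pi(a|s)r(s,a),\qquad \ell(\pi)=\max J-J(\pi).$$
The measures $d^\pi(s)\pi(a|s)$ form a compact convex set [6]. A *mixture* of policies means a policy realizing the corresponding convex combination of these measures. Throughout, $0<\varepsilon<1/2$.

**Regularized MDPs.** Write $f_\phi(x)=x\phi(x)$. Let $\mathcal F$ be the set of differentiable $\phi$ on $(0,1]$ such that $f_\phi$ is strictly concave and $f_\phi(0+)=f_\phi(1)=0$. These are Assumptions 1 and 2 of [2]. The *sparse* regularizers form the subset $\mathcal G$ on which $f_\phi'(0+)<\infty$. The bonus of a distribution $p$ and of a policy $\pi$ are
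$$H_\phi(p)=\sum_af_\phi(p_a),\qquad \mathcal H_\phi(\pi)=\sum_sd^\pi(s)H_\phi(\pi_s).$$
As a sum of perspective functions, $\mathcal H_\phi$ is continuous and concave in the state-action occupancy.

For $\psi\in\mathcal F$ and $\lambda>0$, let $\pi^\psi_\lambda$ be the regularized optimal policy. It maximizes $J+\lambda\mathcal H_\psi$. By [2], its values $V$ and $Q(s,a)=r(s,a)+\gamma\mathbb E_{s'|s,a}V(s')$ satisfy
$$V(s)=\max_p\{\langle Q(s,\cdot),p\rangle+\lambda H_\psi(p)\},\tag{1}$$
and $\pi^\psi_\lambda(\cdot|s)$ is the unique maximizer. It has full support if $\psi\notin\mathcal G$.

## 3 Universal regularizers

### 3.1 The universality ratio

**Definition 1.** The *universality ratio* $\rho(\pi)\in[1,\infty]$ is the least $R\ge1$ such that
$$\mathcal H_\phi(\pi')\le R\,\mathcal H_\phi(\pi)\quad\text{for all }\phi\in\mathcal F\text{ and all }\pi'\text{ with }J(\pi')\ge J(\pi).$$
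For given $m$ and $\gamma$, let $\mathcal R(\psi,\varepsilon)$ be the supremum of $\rho(\pi^\psi_\lambda)$ over all MDPs and all $\lambda>0$ with $\ell(\pi^\psi_\lambda)=\varepsilon$.

Comparing at equal return makes the definition invariant under rescaling of either regularizer. To interpret it, define for $0<t<1$
$$f_t(x)=\min(x,t)-tx,\qquad H_t(p)=\sum_a\min(p_a,t)-t,\qquad \mathcal H_t(\pi)=\sum_sd^\pi(s)H_t(\pi_s).$$
The quantity $H_t(p)/t$ counts the alternatives that $p$ offers at probability level $t$, with partial credit for less likely ones.

**Proposition 1.** *The ratio $\rho(\pi)$ is unchanged if the bonuses $\mathcal H_\phi$, $\phi\in\mathcal F$, are replaced by $\mathcal H_t$, $0<t<1$, or by $\mathcal H_\phi$, $\phi\in\mathcal G$.*

Thus a policy has a small ratio exactly when it offers nearly as many alternatives as possible at every probability level. The proof is in Appendix B.

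### 3.2 Regularizers fixed in advance

**Theorem 1.** *Let $\psi(x)=x^{-1/2}-1$. There is an absolute constant $C$ such that*
$$\mathcal R(\psi,\varepsilon)\le CT\big(m+(Tm/\varepsilon)^{1/3}\big).$$

No regularizer has a better rate, and the rate nearly determines the regularizer.

**Theorem 2.** *For every $\psi\in\mathcal F$, every $m$ and every $\gamma$,*
$$\limsup_{\varepsilon\to0}\Big(\frac{\varepsilon}{m-1}\Big)^{1/3}\mathcal R(\psi,\varepsilon)\ge\frac18 .$$
*If this limit superior is finite, there are $c,c'>0$ such that, for all small $x$,*
$$c\,x^{-1/2}\le\psi(x)\le x^{-1/2}\ln^{c'}(1/x).$$

The exponent balances two ways of wasting return. A regularizer that is too steep at zero spends it on many bad actions and neglects one cheap alternative. A regularizer that is too flat spends it on that alternative and neglects all the others. The usual choices make the second mistake.

**Proposition 2.** *As $\varepsilon\to0$, every $\psi\in\mathcal G$ has $\mathcal R(\psi,\varepsilon)=\Omega(m/\varepsilon)$, with a constant depending on $\psi$. The Shannon regularizer $\psi(x)=-\ln x$ has $\mathcal R(\psi,\varepsilon)=\Omega\big(m/(\varepsilon\ln(m/\varepsilon))\big)$.*

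For comparison, the naive mixture that puts weight $\varepsilon$ on the uniform policy and the rest on an optimal policy already collects an $\varepsilon$ fraction of every maximal bonus. Theorem 1 is proved in Appendix C, and the lower bounds in Appendix D.

### 3.3 Regularizers tuned to the performance error

It is customary to tune $\lambda$ and leave the shape of the regularizer alone. Tuning the shape gives a polynomial improvement, even without knowledge of the rewards or transitions. Put $\nu=\varepsilon/(2Tm)$ and $K=\max\{16,m,\nu^{-1/4}\}$, and define
$$\widetilde F(x)=\frac{Kx}{1+Kx}+\frac{K^2x}{1+K^2x}+16m\big[1-(1-x/\nu)_+^2\big],\qquad \psi_\varepsilon(x)=\frac{\widetilde F(x)}x-\widetilde F(1).\tag{2}$$
The function $\widetilde F$ is strictly concave and $C^1$ on $[0,1]$, with $\widetilde F(0)=0$. Hence $\psi_\varepsilon\in\mathcal G$.

**Theorem 3.** *There is an absolute constant $C$ such that*
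$$\mathcal R(\psi_\varepsilon,\varepsilon)\le CT\big(m+(Tm/\varepsilon)^{1/4}\big).$$
*Conversely, if $\varepsilon\le1/(64m^3)$, then every $\psi\in\mathcal F$ satisfies*
$$\mathcal R(\psi,\varepsilon)\ge\frac14\Big(\frac{m-1}{2\varepsilon}\Big)^{1/4}.$$

For fixed $\gamma$, the bounds match up to a constant throughout this range. They are proved in Appendices C and D.

### 3.4 Regularizers tuned to the MDP

Once the MDP is known, the ratio becomes logarithmic, and the dependence on $m$ and $\gamma$ disappears. The uniform policy maximizes every bonus, so we only consider MDPs in which its error exceeds $\varepsilon$.

**Theorem 4.** *Let $Z=2\ln\frac e{2\varepsilon}$ and $\eta>0$.*

*(a) In every such MDP, there are $\psi\in\mathcal G$ and $\lambda>0$ with $\ell(\pi^\psi_\lambda)=\varepsilon$ and $\rho(\pi^\psi_\lambda)\le Z+\eta$.*

*(b) In some such MDP, every policy with error $\varepsilon$ has ratio at least $Z-\eta$.*

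Part (b) covers all policies, however they are computed. So regularization loses nothing in the worst case, provided that the regularizer is fitted to the problem. The proof is in Appendix E.

## 4 Conclusion

We have determined how well one regularizer can replace the whole class $\mathcal F$. The Tsallis entropy of index $1/2$ has the minimax rate among fixed regularizers. Knowledge of the performance error lowers the exponent from $1/3$ to $1/4$, and knowledge of the MDP makes the ratio logarithmic. These are worst-case guarantees on multi-modality, and they do not address learning speed. We have not optimized the powers of $T$ in Theorems 1 and 3.

# Appendix

## A Related Work

**Simultaneous optimization.** The closest work concerns fair allocation [7, 8]. Goel and Meyerson [8] show that a convex set of nonnegative vectors contains a point that is nearly optimal for all symmetric, concave, nondecreasing utilities vanishing at zero. Their factor is logarithmic in the ratio between the best average coordinate and the best minimum coordinate. The first step of Theorem 4(a) uses their idea of averaging the optimizers of a one-parameter family, with weights familiar from one-way trading [15].

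Their theorem does not cover our bonuses, in which the policy also determines the weights of the states. It also chooses the point after seeing the instance, so it has no counterpart to Theorems 1–3. In RL, Kim et al. [9] cover a family of welfare functions of several rewards by a portfolio of policies.

**Choice of regularizer.** The index $1/2$ is known to give minimax regret in bandits [10, 11]. Indices below one have also been studied for policy gradients [5]. Those results concern learning. We know of no earlier guarantee for the exact regularized optimum against all other regularizers.

**Tools.** The decomposition in Proposition 1 is standard in majorization theory [12]. Lemma 1 is the usual regularized form of the performance difference lemma [13], and the function $S$ below is Savage's scoring rule [14].

## B Proof for Basic Properties

**Proof for Proposition 1.** The function $f_t$ is the Green's function of $-d^2/dx^2$ on $[0,1]$. Hence $f_\phi=\int_0^1f_t\,d(-f_\phi')(t)$, and every $\mathcal H_\phi$ is a positive combination of the $\mathcal H_t$. Conversely, integrating $f_u$ against a bounded, positive, continuous density in $u$ gives $f_\phi$ for some $\phi\in\mathcal G$. These functions converge uniformly to $f_t$ as the density concentrates at $t$. ∎

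We record some properties of $H_t$. For any action $b$,
$$H_t(p)\le\min\Big\{\sum_{a\ne b}\min(p_a,t),\ 1-t\Big\},\quad\text{with equality if }b\text{ is a mode of }p.\tag{3}$$
To check equality, distinguish $p_b\ge t$ from $p_b<t$. Define
$$h=h_t=\min\{(m-1)t,\,1-t\},\qquad \tau=\min(t,1-t),\qquad \xi=\begin{cases}\tau,&t\le1/2,\\ \tau/(m-1),&t>1/2.\end{cases}$$
Then $h$ is the maximum of $H_t$, attained at the uniform distribution, and $h\le m\xi$. If $b$ is a mode, (3) gives
$$H_t(p)\ge\tfrac12\sum_{a\ne b}\min(p_a,t)\quad(t\le\tfrac12),\qquad H_t(p)=\min(1-p_b,\tau)\quad(t>\tfrac12).\tag{4}$$
It also gives
$$H_t(p)\ge h\min(1,x/\xi)\quad\text{if all }p_a\ge x.\tag{5}$$

For a concave function $H$, let $B(p',p)=H(p)+\langle\nabla H(p),p'-p\rangle-H(p')\ge0$ be its Bregman divergence.

**Lemma 1.** *For $\pi=\pi^\psi_\lambda$ and every $\pi'$,*
$$\mathcal H_\psi(\pi')+\sum_sd^{\pi'}(s)B_\psi(\pi_s',\pi_s)\le\mathcal H_\psi(\pi)+\frac{\ell(\pi')-\ell(\pi)}\lambda .$$

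**Proof.** Telescoping $V$ along the trajectories of $\pi'$ gives
$$(J+\lambda\mathcal H_\psi)(\pi')-(J+\lambda\mathcal H_\psi)(\pi)=\sum_sd^{\pi'}(s)\big[\langle Q(s,\cdot),\pi'_s\rangle+\lambda H_\psi(\pi'_s)-V(s)\big].$$
By first-order optimality in (1), the bracket is at most $-\lambda B_\psi(\pi'_s,\pi_s)$. ∎

Suppose $H(p)=\sum_aF(p_a)-F(1)$, where $F$ is concave and $F(0)=0$. Then
$$H(p')+B(p',p)=\sum_ap'_aS(p,a),\qquad S(p,a)=F'(p_a)+\sum_c\big[F(p_c)-p_cF'(p_c)\big]-F(1).$$
Each bracket is nonnegative. Taking $p'$ to be a point mass also shows that $S\ge0$. Hence
$$S(p,a)\ge\max\{0,\ F'(p_a)-F(1)\}.\tag{6}$$
Lemma 1 will therefore bound how often a competitor uses actions that are rare under $\pi$, namely
$$w(x)=\sum_{s,a}d^{\pi'}(s)\pi'(a|s)\,\mathbf 1\{\pi(a|s)<x\}.$$
The next lemma shows that this suffices, although the two policies may visit different states.

**Lemma 2.** *For any policies $\pi,\pi'$, any $t$ and any $K\ge m$,*
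$$\mathcal H_t(\pi')\le TK\,\mathcal H_t(\pi)+w(\tau/K)+Th\,w(h/K).$$

**Proof.** At a state $s$, write $p=\pi_s$ and $p'=\pi'_s$. Let $b$ be a mode of $p$, and put $y=1-p_b$ and $y'=1-p'_b$.

Consider the process that takes action $b$ with probability $1-\max(y,y')$ and is killed otherwise. Its kernel is dominated by those of both policies, so its occupancy satisfies $d_0\le\min(d^\pi,d^{\pi'})$. Summing its flow equations gives
$$1-\sum_sd_0(s)=(T-1)\sum_sd_0(s)\max(y,y').$$
Since $H_t\le h$,
$$\mathcal H_t(\pi')\le\sum_sd_0(s)\big[H_t(p')+(T-1)h\max(y,y')\big].$$
It remains to prove
$$H_t(p')\le KH_t(p)+p'\{a:p_a<\tau/K\},\tag{7}$$
$$h\max(y,y')\le KH_t(p)+h\,p'\{a:p_a<h/K\}.\tag{8}$$

For $t\le1/2$, inequality (7) follows from (3), because $p_a\ge t/K$ implies $\min(p'_a,t)\le K\min(p_a,t)$. Let $t>1/2$. If some $a\ne b$ has $p_a\ge\tau/K$, then $KH_t(p)\ge\tau\ge H_t(p')$. Otherwise the last term of (7) is at least $y'\ge H_t(p')$.

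For (8), equation (3) gives $H_t(p)\ge\min(ty,1-t)$, so $hy\le KH_t(p)$. If some $a\ne b$ has $p_a\ge h/K$, then $KH_t(p)\ge h\ge hy'$, since $h/K\le\tau$. Otherwise the last term of (8) is at least $hy'$. ∎

Finally, let $\nu=\varepsilon/(2Tm)$ and $\pi^{[\nu]}(a|s)=(1-m\nu)\pi(a|s)+\nu$. This policy replaces the action of $\pi$ by a uniform one with probability $m\nu$ per step. The two state-action occupancies are therefore within total variation $Tm\nu=\varepsilon/2$. Mixing a distribution with the uniform one cannot decrease $H_t$, so
$$\ell(\pi^{[\nu]})\le\ell(\pi)+\varepsilon/2,\qquad \mathcal H_t(\pi^{[\nu]})\ge\mathcal H_t(\pi)-hTm\nu.\tag{9}$$

## C Proof for Upper Bounds

Let $\pi$ be the regularized optimal policy under study, with $\ell(\pi)=\varepsilon$. Fix $t$ and a competitor $\pi'$ with $\ell(\pi')\le\varepsilon$, and put $X=\mathcal H_t(\pi)$. By Proposition 1, it suffices to show that $\mathcal H_t(\pi')\le CTKX$ for the appropriate $K$. Let $\pi_0$ be a deterministic policy with $\ell(\pi_0)=0$.

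**Proof for Theorem 1.** Put $K=\max\{16,m,\nu^{-1/3}\}$ and $Y=\mathcal H_\psi(\pi)$. Apply Lemma 1 to $\pi_0$ and to $\pi_0^{[\nu]}$. Since $\nu\le1/4$, we obtain
$$\lambda Y\ge\varepsilon,\qquad Y\ge(m-1)(\sqrt\nu-\nu)\ge(m-1)\sqrt\nu/2.\tag{10}$$
Next apply it to $\pi'$, using (6) with $F(x)=\sqrt x$. Markov's inequality gives
$$w(x)\le4Y\sqrt x\qquad(x\le1/16).\tag{11}$$

We now bound $Y$ in terms of $X$. Let $b$ be a mode of $p$, so that $H_\psi(p)\le\sum_{a\ne b}\sqrt{p_a}$. We always have $\sqrt{p_a}\le\sqrt\nu/4+p_a/\sqrt\nu$. When $t\le1/2$ and $p_a\ge t$, use $\sqrt{p_a}\le1$ instead. When $t>1/2$ and $1-p_b\ge\tau$, bound the whole sum by $\sqrt{m-1}$. In all cases, (4) yields
$$H_\psi(p)\le(m-1)\sqrt\nu/4+2H_t(p)\big((\tau\xi)^{-1/2}+\nu^{-1/2}\big).$$
Average over $d^\pi$ and absorb the first term using (10). This gives
$$Y\le4X\big((\tau\xi)^{-1/2}+K^{3/2}\big).\tag{12}$$
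Note also that $h/\sqrt{\tau\xi}\le m$.

*Case $\xi\ge K^{-3}$.* By (11) and (12),
$$w(\tau/K)+Th\,w(h/K)\le\frac{4Y(\sqrt\tau+Th)}{\sqrt K}\le\frac{16X}{\sqrt K}\big(\xi^{-1/2}+Tm+2TK^{3/2}\big)\le64TKX.$$
Lemma 2 finishes this case.

*Case $\xi<K^{-3}$.* Since $\mathcal H_t(\pi')\le h$, we may assume $X\le h/K$. Then (12) and $h\le m\xi$ give $Y\le8m/K$. By (10),
$$T/\lambda\le TY/\varepsilon=Y/(2m\nu)\le4K^2.$$
All Q-values lie in $[0,T(1+\lambda\sqrt m)]$. By (1), the quantity $Q(s,a)+\lambda/(2\sqrt{\pi(a|s)})$ does not depend on $a$. Comparing $a$ with a mode, whose probability is at least $1/m$, gives
$$\pi(a|s)^{-1/2}\le8K^2+3T\sqrt m .$$
Now (5) and $K^3\ge2Tm$ imply
$$h/X\le\max\{1,\ K^{-3}(128K^4+18T^2m)\}\le128K+9T.\qquad∎$$

**Proof for the upper bound in Theorem 3.** Let $K$ be as in (2), and let $F$ be the sum of the first two terms of $\widetilde F$. Up to an additive constant, $H_{\psi_\varepsilon}=H_F-W$, where
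$$H_F(p)=\sum_aF(p_a)-F(1)\in[0,2m],\qquad W(p)=16m\sum_a(1-p_a/\nu)_+^2 .$$
Let $Y$ and $\overline W$ be the averages of $H_F(\pi_s)$ and $W(\pi_s)$ under $d^\pi$. Let $S$ be the score of $H_F$.

Since $W$ is convex, the Bregman divergence of $H_{\psi_\varepsilon}$ dominates that of $H_F$. So for any policy $\sigma$ whose probabilities are all at least $\nu$, Lemma 1 gives
$$0\le\sum_{s,a}d^\sigma(s)\sigma(a|s)S(\pi_s,a)\le Y-\overline W+\frac{\ell(\sigma)-\varepsilon}\lambda.\tag{13}$$
Taking $\sigma=\pi_0^{[\nu]}$ shows that $\overline W+\varepsilon/(2\lambda)\le Y\le2m$.

A state with some $\pi(a|s)<\nu/2$ has $W(\pi_s)>4m$. Such states therefore have total occupancy at most $1/2$, and (5) gives
$$X\ge\frac h2\min\Big(1,\frac\nu{2\xi}\Big).\tag{14}$$
If $\xi<K^{-3}$, then $X\ge h/(4K)$, because $\nu\ge K^{-4}$, and we are done.

Assume $\xi\ge K^{-3}$. Take $\sigma=(\pi')^{[\nu]}$, and define $w$ with $\sigma$ as the competitor. By (9), the right side of (13) is at most $2Y$. We have $F(1)\le2$, $F'(1/K)\ge K/4$ and $F'(1/K^2)\ge K^2/4$. Hence (6) gives
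$$w(1/K)\le16Y/K,\qquad w(1/K^2)\le16Y/K^2 .$$
Moreover, $H_F(p)\le\sum_{a\ne b}F(p_a)$ and $F(x)\le2\min(1,K^2x)$. By (4),
$$Y\le4X(1/\xi+K^2).$$

If $\tau\le1/K$, use the second bound on $w$ and $1/\xi\le K^3$. If $\tau>1/K$, use the first bound and $1/\xi\le m/\tau\le K^2$. Either way, $w(\tau/K)\le128KX$. Also
$$h\,w(h/K)\le64X(m+K^2)/K\le128KX.$$
Lemma 2 now gives $\mathcal H_t(\sigma)\le257TKX$. Finally, (9) and (14) give $\mathcal H_t(\pi')\le\mathcal H_t(\sigma)+2TmX$. ∎

## D Proof for Lower Bounds

Fix $\psi\in\mathcal F$, and write $f=f_\psi$ and $k=m-1$. All bounds in this section come from one MDP with two states, under two initial distributions.

**Lemma 3.** *Let $0<x<z\le1/4$ and $mx\le1/4$, and put*
$$\Lambda=\frac{f'(x)-f'(1-kx)}{f'(z)-f'(1-z-(k-1)x)}\ge1 .$$

*(i) If $1\le R\le\min\{\Lambda,\,1/z,\,1/(2mx)\}$, then $\mathcal R(\psi,\varepsilon)\ge R/4$ for all $\varepsilon\le kx/2$.*

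*(ii) If $R\ge m$ and $R^2\Lambda x\le z$, then $\mathcal R(\psi,\varepsilon)\ge R/2$ for all $\varepsilon\le kRx$.*

**Proof.** Take two absorbing states with initial probabilities $1-\omega$ and $\omega$. Define a policy $\pi$ by
$$\pi_1=(1-kx,\,x,\dots,x),\qquad \pi_2=(1-z-(k-1)x,\,z,\,x,\dots,x).$$
Set $1/\lambda=f'(x)-f'(1-kx)$ and
$$r(s,a)=1-\lambda\big[f'(\pi(a|s))-f'(\pi(1|s))\big].$$
Since $f'$ decreases, the rewards lie in $[0,1]$. Action 1 has reward 1, and action 2 in state 2 has reward $1-1/\Lambda$. The first-order conditions in (1) hold, so $\pi=\pi^\psi_\lambda$.

Multiplying the rewards and $\lambda$ by a common factor in $(0,1]$ preserves $\pi$ and $\rho(\pi)$. Hence $\mathcal R(\psi,\varepsilon)\ge\rho(\pi)$ for every $\varepsilon\le\ell(\pi)$.

(i) Take $\omega=Rkx\le1/2$. Then
$$\ell(\pi)\ge kx/2,\qquad \mathcal H_{1/2}(\pi)\le kx+\omega z\le2kx.$$
Let $\pi'$ take action 1 in state 1 and split evenly between actions 1 and 2 in state 2. Then $\ell(\pi')=\omega/(2\Lambda)\le kx/2$ and $\mathcal H_{1/2}(\pi')=Rkx/2$.

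(ii) Take $\omega=k/R$ and $t=Rx$, so that $t\le z/R\le1/m$. Then
$$\ell(\pi)\ge\omega z/\Lambda\ge kt,\qquad \mathcal H_t(\pi)\le kx+\omega t=2kx.$$
Let $\pi'$ give probability $t$ to every action other than action 1, in both states. Then $\ell(\pi')\le kt$ and $\mathcal H_t(\pi')=kRx$. ∎

**Proof for the lower bound in Theorem 3.** Take $x=2\varepsilon/k$, $R=x^{-1/4}$ and $z=1/R$. The assumption on $\varepsilon$ gives $R\ge2m\ge4$. Hence $mx\le1/4$ and $R\le1/(2mx)$. If $\Lambda\ge R$, apply Lemma 3(i). Otherwise $R^2\Lambda x\le z$, and Lemma 3(ii) applies. ∎

For the remaining proofs, let $\theta(x)=f'(x)-f'(1)$ and $\theta_0=f'(1/4)-f'(1/2)>0$. With $z=1/4$ we have $\Lambda\le\theta(x)/\theta_0$. Put
$$R_x=\Big(\frac{\theta_0}{4x\theta(x)}\Big)^{1/2},\qquad \varepsilon_x=kR_xx\le k\sqrt x .$$
Since $x\theta(x)\le f(x)-xf'(1)\to0$, we have $R_x\to\infty$. For small $x$, Lemma 3(ii) gives
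$$\mathcal R(\psi,\varepsilon_x)\ge\frac{R_x}2=\frac{\theta_0}{8\theta(x)}\cdot\frac k{\varepsilon_x}.\tag{15}$$

**Proof for Proposition 2.** By continuity, $\varepsilon_x$ takes every small positive value. If $\psi\in\mathcal G$, then $\theta$ is bounded. For the Shannon regularizer, $\theta(x)=\ln(1/x)\le2\ln(k/\varepsilon_x)$. Both claims follow from (15). ∎

**Proof for Theorem 2.** Suppose the limit superior is less than a finite number $D$. Then $\mathcal R(\psi,\varepsilon)<D(k/\varepsilon)^{1/3}$ for all small $\varepsilon$. Put $u(x)=\sqrt x\,\theta(x)$. Inequality (15) gives $R_x^4x\le8D^3$, that is,
$$u(x)^2\ge\theta_0^2/(128D^3)\quad\text{for all small }x.\tag{16}$$
In particular, $\theta(x)\to\infty$.

Now let $z$ be small, and take $x=128D^3z^3$ and $R=1/z$. Then
$$\mathcal R(\psi,kx/2)<D(2/x)^{1/3}=R/4.$$
All hypotheses of Lemma 3(i) other than $R\le\Lambda$ hold, so $\Lambda<1/z$. On the other hand,
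$$\Lambda\ge\frac{\theta(x)-\theta(1/2)}{\theta(z)}\ge\frac{\theta(x)}{2\theta(z)}.$$
Together these give
$$u(128D^3z^3)\le(8D)^{3/2}u(z)\quad\text{for all small }z.\tag{17}$$
If $D<1/8$, iterating (17) drives $u$ to zero along a sequence tending to zero. This contradicts (16) and proves the first assertion.

For any $D$, each small $x$ is reached from a fixed compact subinterval of $(0,1)$ by $O(\ln\ln(1/x))$ applications of $z\mapsto128D^3z^3$. So (17) bounds $u(x)$ by a power of $\ln(1/x)$. Combining this with (16) and $\psi(x)=f'(1)+x^{-1}\int_0^x\theta$ proves the second assertion. ∎

## E Proof for Regularizers Tuned to the MDP

Let $\Pi$ be the set of policies with error at most $\varepsilon$. Define
$$N_t(\pi)=\mathcal H_t(\pi)/h_t\in[0,1],\qquad n(t)=\max_{\pi\in\Pi}N_t(\pi),\qquad g_t(\pi)=N_t(\pi)/n(t).$$
The function $H_t(p)/t$ is nonincreasing in $t$, and $H_t(p)/(1-t)$ is nondecreasing by (3). Hence $N_t(\pi)$ and $n(t)$ are nondecreasing as $t$ moves away from $1/m$ in either direction. Since $\mathcal H_t(\pi)$ is $m$-Lipschitz in $t$, the function $n$ is continuous.

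Let $\bar\pi$ mix the uniform policy, with weight $\varepsilon$, and an optimal policy. Then $\bar\pi\in\Pi$ and $N_t(\bar\pi)\ge\varepsilon$ for all $t$.

Both parts use a geometric grid $2\varepsilon=v_1<\dots<v_L=1$. Put
$$Z_L=2+2\sum_{j=2}^L\Big(1-\frac{v_{j-1}}{v_j}\Big),$$
so that $Z_L\to Z$ as $L\to\infty$.

**Proof for Theorem 4(a).**

*Step 1: a universal policy.* Let $I^-=(0,1/m]$ and $I^+=[1/m,1)$. If the set $\{t\in I^\pm:n(t)\ge v_j\}$ is nonempty, let $\pi_j^\pm\in\Pi$ maximize $N_t$ at its point nearest to $1/m$. By monotonicity, $N_t(\pi_j^\pm)\ge v_j$ on the whole set. If the set is empty, take $\pi_j^\pm=\bar\pi$.

Mix $\bar\pi$, with weight $2/Z_L$, and each $\pi_j^\pm$ for $j\ge2$, with weight $(1-v_{j-1}/v_j)/Z_L$. The mixture $\pi$ lies in $\Pi$. By concavity, $Z_LN_t(\pi)\ge v_1$ for every $t$. Whenever $n(t)\ge v_j$, we also have
$$Z_LN_t(\pi)\ge2\varepsilon+\sum_{i=2}^j(v_i-v_{i-1})=v_j .$$
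Thus $g_t(\pi)\ge v_1/(v_2Z_L)$ for all $t$. Let $L\to\infty$ and pass to a convergent subsequence of occupancies. We obtain a policy in $\Pi$ with $g_t\ge1/Z$ for all $t$.

*Step 2: a convex program.* For $\beta>0$, let $\pi_\beta$ minimize
$$\Phi(\pi)=\int_0^1e^{-\beta g_t(\pi)}h_t\,dt$$
over $\Pi$. Step 1 gives $\Phi(\pi_\beta)\le e^{-\beta/Z}$.

Fix $t_0<1/m$ and $\delta>0$. On $[t_0,1-t_0]$, the functions $t\mapsto g_t(\pi)$ are equicontinuous and $h_t$ is bounded below. If $g_t(\pi_\beta)\le1/Z-\delta$ somewhere on this interval, then $\Phi(\pi_\beta)\ge c\,e^{-\beta/Z+\beta\delta/2}$, with $c>0$ independent of $\beta$. This is impossible for large $\beta$.

For $t<t_0$, monotonicity gives $g_t\ge g_{t_0}\,n(t_0)/n(0+)$. The same argument applies near 1. Choosing $t_0$ and $\delta$ small and then $\beta$ large, we get $g_t(\pi_\beta)\ge1/(Z+\eta)$ for all $t$.

*Step 3: the regularizer.* Define $\psi$ by
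$$f_\psi=\int_0^1f_t\,\frac{e^{-\beta g_t(\pi_\beta)}}{n(t)}\,dt .$$
The density is continuous and lies in $[e^{-\beta},1/\varepsilon]$, so $\psi\in\mathcal G$.

Mix any $\pi'\in\Pi$ into $\pi_\beta$ with weight $\alpha$. Minimality and concavity give
$$\Phi(\pi_\beta)\le\int_0^1e^{-\beta[(1-\alpha)g_t(\pi_\beta)+\alpha g_t(\pi')]}h_t\,dt .$$
Differentiating at $\alpha=0$ yields $\mathcal H_\psi(\pi')\le\mathcal H_\psi(\pi_\beta)$. So $\pi_\beta$ maximizes $\mathcal H_\psi$ subject to $\ell\le\varepsilon$.

This concave program is strictly feasible and therefore has a Lagrange multiplier. The multiplier is positive, since otherwise $\pi_\beta$ would have the occupancy of the uniform policy, which is infeasible. Write it as $1/\lambda$. Then $\ell(\pi_\beta)=\varepsilon$, and $\pi_\beta$ maximizes $J+\lambda\mathcal H_\psi$. By Lemma 1 and strict concavity, $\pi_\beta$ agrees with $\pi^\psi_\lambda$ at every state it visits. Step 2 and Proposition 1 complete the proof. ∎

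**Proof for Theorem 4(b).** Fix $L$ and let $M$ be a large integer. All asymptotics are as $M\to\infty$, uniformly over policies. Take
$$m=M^{L+1},\qquad \frac\gamma{1-\gamma}=M^{2L+1},\qquad c_j=\frac\varepsilon{v_j},\qquad k_j=M^{L+1-j}.$$

*The MDP.* Rewards depend only on the state. The process starts at a root with reward 1. Each action there leads deterministically to another state, and every other state can be chosen. There is an absorbing sink $s_0$ with reward 0. In the remaining states, a *safe* action stays put. A *risky* action moves to the sink with the probability below, and otherwise stays put.

| State | Reward | Safe actions | Sink probability of a risky action |
|---|---|---|---|
| $s_*$ | $1$ | $1$ | $1$ |
| $s_j^+$, $1\le j\le L$ | $1-c_j$ | $k_j$ | $1$ |
| $s_j^-$, $1\le j\le L$ | $1-c_j$ | $1$ | $M^{2j-2L-2}$ |

The optimal return is 1. Consider a policy $\pi$ with occupancy $d$, and let $y(s)$ be its total occupancy of risky actions at $s$. The flow equation at the sink and $d(s_0)\le1$ give
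$$y(s_j^-)\le M^{1-2j},\qquad y(s_j^+),\ y(s_*)\le M^{-2L-1}.\tag{18}$$
In particular, the uniform policy has error $1-o(1)>\varepsilon$.

*The competitors.* Put $t_j^+=1/k_j$ and $t_j^-=M^{-2j}/m$. Fix $v<v_j$. Enter $s_j^\pm$ with probability $v$, and otherwise go to $s_*$ and stay there. At $s_j^+$, play uniformly over the safe actions. At $s_j^-$, give each risky action probability $t_j^-$.

In either case, $H_t=h_t$ at that state for $t=t_j^\pm$, and the sink has occupancy at most $1/M$. The error is at most $c_jv+1/M\le\varepsilon$ for large $M$. Hence
$$n(t_j^\pm)\ge v_j-o(1).\tag{19}$$

*An arbitrary policy.* At a state with $\kappa$ safe actions, (3) gives $d(s)H_t(\pi_s)\le(\kappa-1)t+y(s)$. Combine this with (18) and with
$$h_{t_j^+}\ge\tfrac12,\qquad h_{t_j^-}=(m-1)t_j^-\ge\tfrac12M^{-2j},\qquad \frac{k_i}m\le\frac1M,\qquad \frac{k_i}{k_j}\le\frac1M\quad(i>j).$$
It follows that every state other than $s_0,s_1^\pm,\dots,s_j^\pm$ contributes $O(1/M)$ to $N_{t_j^\pm}(\pi)$. This includes the root, whose occupancy is $1-\gamma$. Therefore
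$$N_{t_j^\pm}(\pi)\le D_j^\pm+o(1),\qquad D_j^\pm=d(s_0)+\sum_{i\le j}d(s_i^\pm).$$

Suppose that $\ell(\pi)=\varepsilon$. By (19), $D_j^\pm\ge v_j/\rho(\pi)-o(1)$. Put $c_{L+1}=0$ and note that $c_1=1/2$. Summation by parts gives
$$\varepsilon=d(s_0)+\sum_{j}c_j\big(d(s_j^+)+d(s_j^-)\big)=\sum_{j}(c_j-c_{j+1})(D_j^++D_j^-)\ge\frac{\varepsilon Z_L}{\rho(\pi)}-o(1).$$
Thus $\rho(\pi)\ge Z_L-o(1)$. Choosing $L$ and then $M$ large proves the claim. ∎
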